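# A Semicircle Law for Probable Domain Generalization with Corrupted Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile risk minimization (QRM) seeks a predictor whose risk is small on a fraction $\alpha$ of unseen domains. We determine how much of this fraction is lost when each training domain supplies $n$ samples and an adversary replaces the data of a fraction $\zeta$ of the domains. We consider binary classification with any class of VC dimension $d\ge2$, at least $d/\zeta^2$ domains, and a risk tolerance of $2\gamma$. Let $\zeta,\gamma\to0$ with $\log\log(1/\gamma)=o(\log(1/\zeta))$, and let $n\sim s^2n_*$, where $n_*=2\log(1/\zeta)/(\pi\gamma)^2$. For fixed $\alpha\in[1/2,1)$, the minimax loss is $\zeta^{\Psi(s)+o(1)}$, where $\Psi(s)$ is the mass of $[-s,s]$ under the semicircle law on $[-1,1]$. Thus $n_*$ is the sharp threshold for losing only $\zeta^{1+o(1)}$. For $\alpha=1$ we find a second explicit exponent, with threshold $n_*/4$. The original EQRM algorithm can need $(\pi^2/4)n_*$ samples per domain to reach this loss, even on clean data. The optimal exponents are attained by deconvolution with a kernel built from Kaiser windows.

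## 1 Introduction

A model trained on data from many hospitals should work at most new hospitals. Eastwood et al. [1] formalized this goal as *probable domain generalization*: draw domains from a meta-distribution, and minimize the $\alpha$-quantile of the risk across domains. The appeal is that $\alpha$ can be read as the probability of success on a new domain.

Their generalization bound supports this reading up to two errors, one in the risk and one in the level $\alpha$. It does not say which pairs of errors are possible. It also requires i.i.d. training domains, which the authors identify as their main limitation. In a large collection of datasets, a few may be duplicated, curated or fabricated.

One might expect quantiles to be safe from such defects. If risks were observed exactly, replacing a fraction $\zeta$ of them would move their empirical distribution function by at most $\zeta$. But risks are observed through finite samples. Ignoring the sampling noise biases the quantile, while removing the noise amplifies the corruption.

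In this work we resolve this trade-off at the level of exact exponents.

**Contributions.** Our results concern binary classification with VC dimension $d\ge2$, at least $d/\zeta^2$ domains, and the small-tolerance regime (R) of §3.

- *A semicircle law.* For fixed $\alpha\in[1/2,1)$, the minimax loss in level is $\zeta^{\Psi(s)+o(1)}$ (Thm. 3.2). The lower bound applies to every learner, however many domains it sees.
- *The worst-case endpoint.* For $\alpha=1$ we obtain a different exact exponent, and a threshold four times smaller (Thm. 3.3).
- *An optimal algorithm.* One family of estimators attains both exponents (§4.1). On clean data, it also attains the best exponent available to bias-plus-Lipschitz bounds of the kind used in [1] (Cor. 4.2).
- *A separation from EQRM.* At $n\sim n_*$ and fixed $\alpha\in[1/2,1)$, the optimal exponent is $1$. EQRM's is at most $4/\pi^2$, even with unlimited clean domains (§6).

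## 2 Background: Probable domain generalization

**Setup.** A domain $e$ is a distribution on $\mathcal X\times\{0,1\}$. A classifier $f:\mathcal X\to\{0,1\}$ has risk $\mathcal R^e(f)=\Pr_e\{f(X)\ne Y\}$. Given a distribution $\mathbb Q$ over domains, put
$$F_f(t)=\Pr_{e\sim\mathbb Q}\{\mathcal R^e(f)\le t\},\qquad q_\alpha(f)=\inf\{t\ge0:F_f(t)\ge\alpha\}.$$
QRM minimizes $q_\alpha(f)$ over a class $\mathcal F$ of finite VC dimension $d$. We make the usual measurability assumptions. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

**Empirical QRM.** The training data consist of $m$ domains drawn independently from $\mathbb Q$, with $n$ i.i.d. samples from each. EQRM [1] smooths the $m$ empirical risks of $f$ with a Gaussian kernel and minimizes the resulting $\alpha$-quantile.

## 3 Quantile risk minimization with corrupted domains

**Corruption.** An adversary, possibly randomized, inspects the $m$ datasets. It replaces at most $\zeta m$ of them by arbitrary lists of $n$ labeled points. The learner knows $\mathcal F,\alpha,\gamma,\zeta$, may use randomness, and may output a classifier outside $\mathcal F$.

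**Definition 3.1.** A learner has *level loss* $\varepsilon$ if, for every $\mathbb Q$ and every adversary, with probability at least $2/3$,
$$q_{\alpha-\varepsilon}(\hat f)\le\inf_{f\in\mathcal F}q_\alpha(f)+2\gamma.\tag{3.1}$$
Let $\varepsilon^*_\alpha$ be the infimum of the achievable level losses.

Clearly $\varepsilon_\alpha^*\le1$, and $\varepsilon_\alpha^*$ is nonincreasing in $n$. Define
$$\Lambda=\log\frac1\zeta,\qquad n_*=\frac{2\Lambda}{\pi^2\gamma^2},\qquad s=\sqrt{\frac n{n_*}},\qquad\Psi(s)=\frac4\pi\int_0^{\min(s,1)}\sqrt{1-v^2}\,dv.$$
Asymptotic statements refer to sequences of problems in which
$$\zeta\to0,\quad\gamma\to0,\quad\log\log(1/\gamma)=o(\Lambda),\quad s\text{ converges in }(0,\infty).\tag{R}$$
In these statements $s$ denotes the limit. The class $\mathcal F$ may vary along the sequence.

**A fixed quantile.** Our main result is non-asymptotic.

**Theorem 3.2 (Semicircle law).** *Fix $\alpha\in[1/2,1)$. There is a constant $C_\alpha$ such that, whenever $d\ge2$, $0<\gamma<1/4$, $0<\zeta\le e^{-2}$, $n\ge1$ and $m\ge d/\zeta^2$,*
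$$\Big|\log\frac1{\varepsilon^*_\alpha}-\Psi(s)\Lambda\Big|\le C_\alpha\Big(\gamma\Lambda+\sqrt\Lambda\log\Lambda+\log\log\frac1\gamma\Big).$$
*In particular, $\varepsilon_\alpha^*=\zeta^{\Psi(s)+o(1)}$ under (R).*

For $s<1$ we have $\Psi(s)<1$. The fraction of test domains lost is then polynomially larger than the fraction of training domains corrupted, and more domains do not repair this.

**The worst case.** At $\alpha=1$ the law changes. Let
$$\Theta(s)=\frac2\pi\inf_{\sigma>0}\Big\{(1+\sigma^2)\arctan\frac1\sigma+(4s-1)\sigma\Big\}.$$

**Theorem 3.3 (Worst-case exponent).** *If $d\ge2$ and $m\ge d/\zeta^2$, then $\varepsilon_1^*=\zeta^{\Theta(s)+o(1)}$ under (R). Moreover, $\Theta(s)=1$ for $s\ge1/2$ and $\Theta(s)<1$ for $s<1/2$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 4 Algorithms for corrupted domains

### 4.1 From EQRM to Kaiser QRM

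EQRM adds kernel noise to the sampling noise. Our estimator instead *replaces* the sampling noise by a bounded noise of our choosing.

**The kernel.** Put
$$H=\sqrt{2\Lambda},\qquad a_*=\frac{2H}\pi,\qquad b(t)=\sqrt{(H^2-\pi^2t^2/4)_+}.$$
For an integer $1\le J\le a_*$, let $Z=Z_1+\dots+Z_J$. The $Z_j$ are independent, and $Z_j$ has density proportional to $I_0\big(b(j)\sqrt{1-x^2}\big)$ on $[-1,1]$. Here $I_0$ is the modified Bessel function, and these densities are Kaiser windows [2]. Write $K(\omega)=\mathbb Ee^{i\omega Z}$.

**The estimator.** Assume $n\ge16\Lambda$. Let $\lambda=n-2\sqrt{n\Lambda}$ and $N\sim\mathrm{Poisson}(\lambda)$. For a loss vector $\ell\in\{0,1\}^n$, define
$$u_k(\ell)=\sum_{j=0}^n\Pr\{N=j\}\prod_{r=1}^j\Big(1-\frac{ik(\ell_r-1/2)}\lambda\Big).$$
Let $\bar u_k(f)$ be the average of $u_k$ over the $m$ observed loss vectors of $f$. With $\omega_k=k/(2\sqrt\lambda)$ and $\Omega=2H\sqrt\lambda$, set
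$$\widehat F_f(t)=\frac12+\frac2\pi\sum_{\substack{1\le k\le\Omega\\k\text{ odd}}}\frac{K(\omega_k)}k\operatorname{Im}\big[e^{ik(t-1/2)}\bar u_k(f)\big].\tag{4.1}$$

**The learner.** Let $\hat t(f)$ be the least $t\in[-1/4,5/4]$ with $\widehat F_f(t)\ge\alpha-\delta_J$, where $\delta_J$ is given below. If there is no such $t$, put $\hat t(f)=\infty$. *Kaiser QRM* returns a minimizer of $\hat t$ over $\mathcal F$. One exists because there are finitely many loss patterns.

### 4.2 Theory: Generalization bound

Let $\widetilde F_f$ be the distribution function of $\mathcal R^e(f)+Z/(2\sqrt\lambda)$, with $Z$ independent of $e$.

**Theorem 4.1 (Uniform convergence).** *Let $\zeta\le e^{-2}$, $n\ge16\Lambda$, $d\ge1$, $m\ge d/\zeta^2$ and $1\le J\le a_*$. For every $\mathbb Q$ and every adversary, with probability at least $2/3$,*
$$\sup_{f\in\mathcal F}\ \sup_{t\in[-1/4,5/4]}|\widehat F_f(t)-\widetilde F_f(t)|\le\delta_J:=C_0(\Lambda+\log n)^{3/2}A_J,$$
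*where $C_0$ is an absolute constant and $A_J=e^H(1+2H)^H\zeta^{\Psi(J/a_*)}$.*

The theorem also applies to clean data, with $\zeta=\sqrt{d/m}$. Under (R), the choice $J=\lfloor\min(2\gamma\sqrt\lambda,a_*)\rfloor$ estimates all the $F_f$ with error $\gamma$ in the risk and $(d/m)^{\Psi(s)/2-o(1)}$ in the level.

### 4.3 Theory: Lower bounds

**Why a semicircle?** Undoing the sampling noise multiplies frequency $\omega$ by about $e^{\omega^2/2}$. Corruption of size $\zeta$ therefore hides all frequencies above $H$. For an error of $\varepsilon$, the kernel must roughly satisfy
$$|K(\omega)|\le\varepsilon\exp\big((H^2-\omega^2)_+/2\big).$$
The parabola in the exponent is a superposition of semicircles:
$$\frac{(H^2-\omega^2)_+}2=\int_0^\infty\sqrt{(b(t)^2-\omega^2)_+}\,dt.\tag{4.2}$$
Each semicircle is approximately the logarithm of the Fourier transform of a Kaiser window. A support of half-width $a$ has room for the first $a$ windows, which gives $\log(1/\varepsilon)\approx\int_0^ab=\Lambda\Psi(a/a_*)$. Continued to complex $\omega$, the same integral is a harmonic majorant, and this yields the converse.

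**Consequences without an adversary.** For a signed measure $\rho$ on $[0,1]$, write $B\rho=\int\mathrm{Bin}(n,p)\,d\rho(p)\in\mathbb R^{n+1}$. Write $F_P$ for the distribution function of a law $P$.

**Corollary 4.2.** *Assume (R).*

*(i) The supremum of $F_P(t-\gamma)-F_{P'}(t+\gamma)$, over all $t$ and all laws $P,P'$ on $[0,1]$ with $\|BP-BP'\|_1\le\zeta$, is $\zeta^{\Psi(s)+o(1)}$.*

*(ii) Put $\zeta=m^{-1/2}$. Let $\widehat F$ be an $M$-Lipschitz function, in the supremum norm, of the empirical distribution function of $m$ clean empirical risks. Suppose that $F_P(t-\gamma)-\beta\le\mathbb E\widehat F(t)\le F_P(t+\gamma)+\beta$ for every risk law $P$ and every $t$. Then*
$$\beta+M/\sqrt m\ge m^{-\Psi(s)/2-o(1)}.$$

The proof of [1, Thm. D.1] separates a bias from a fluctuation, which it controls by a Lipschitz assumption and the Dvoretzky–Kiefer–Wolfowitz inequality. Part (ii) limits what that approach can give. For fixed $d$, Thm. 4.1 attains this exponent.

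## 5 Related work

**Sample complexity of domain generalization.** Beyond [1], Dwork, Hu and Shao [3] characterize, up to logarithmic factors, the number of domains needed against a worst-case benchmark with a margin. Dwork, Ghasemi and Hu [4] reduce the total number of labeled samples and allow adversarially chosen domains. In both works, every dataset is an honest sample from its domain.

**Untrusted sources.** Our adversary is that of learning from untrusted batches [5] and adversarial multi-source learning [6]. There, the honest sources have equal or nearly equal distributions. Tian, Li and Avella Medina [7] study contaminated multi-task learning with heterogeneity. Here the heterogeneity is unrestricted, and its quantiles are the target.

**Binomial mixtures.** Pooling clean counts is known to improve the resolution of a mixing law from $n^{-1/2}$ to as little as $(n\min\{n,\log m\})^{-1/2}$ [8, 9]. The closest recent result is by Lin et al. [10], who extend work of Zhang and Amini. They determine, up to constant factors, the minimax rate for the mass above a threshold under a polynomial margin condition. Related problems are treated in [11, 12]. In our problem, a constant factor in the resolution changes the *power* of $\zeta$, so bounds up to constants cannot identify the rate. To our knowledge, the exponents $\Psi$ and $\Theta$, their thresholds, and Cor. 4.2(i) are new.

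**Techniques.** Deconvolution kernels go back to [13]. The statistic $u_k$ is an averaged, truncated Poisson estimator; see [14]. Convolving short bumps to control Fourier decay is classical. Reducing contamination to total variation is standard [15], as is the duality between linear estimators and pairs of priors [16]. The idea of evaluating the resulting linear program by complex analysis comes from Polyanskiy, Suresh and Wu [17]. Eremenko and Yuditskii [18] found the sharp error for approximating a step outside a gap when the polynomial's coefficients are unconstrained. Our contribution is to use (4.2) to solve the constrained problem from both sides.

## 6 Comparison with EQRM

Both bandwidth rules used in [1] tend to zero as $m\to\infty$, so the following example covers them. It is proved in Appendix D.

**Proposition 6.1.** *Let $\alpha\in[1/2,1)$, $0<\gamma<\gamma'<1/4$ and $n\ge1$. Put $\kappa=\Pr\{\mathrm{Bin}(n,\frac12-\gamma')>n/2\}$. There are a class of two classifiers and a distribution $\mathbb Q$ with the following property. On clean data, EQRM with bandwidths tending to zero violates (3.1) for every $\varepsilon<(1-\alpha)\kappa/2$, with probability tending to one as $m\to\infty$.*

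Under (R), take $\gamma'\sim\gamma$. Moderate deviations for the binomial give $\kappa=e^{-(2+o(1))n\gamma^2}=\zeta^{4s^2/\pi^2+o(1)}$. So EQRM needs $s\ge\pi/2$ to reach exponent $1$. The table lists exponents of $\zeta$; larger is better.

| $n/n_*$ | 1/16 | 1/4 | 9/16 | 1 |
|---|---|---|---|---|
| EQRM, fixed $\alpha\in[1/2,1)$ (at most) | 0.025 | 0.101 | 0.228 | 0.405 |
| Optimal, fixed $\alpha\in[1/2,1)$ | 0.315 | 0.609 | 0.856 | 1 |
| Optimal, $\alpha=1$ | 0.879 | 1 | 1 | 1 |

## 7 Discussion

**Interpreting $\alpha$.** Reading $\alpha$ as a probability of success requires enough samples within each domain, as well as enough domains. The threshold $n_*$ does not depend on $d$. The complexity of the class enters only through the number of domains.

**Why smoothing falls short.** In the example of Prop. 6.1, the empirical risk of the worse classifier is stochastically *smaller* than that of the better one. No quantile of the empirical-risk distribution ranks them correctly. Estimator (4.1) avoids this by undoing the sampling noise before taking a quantile.

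## 8 Conclusion

For VC classes, sufficiently many domains and small risk tolerance, we have found the exact exponent of the probability of generalization lost to corrupted domains. It follows a semicircle law for each fixed $\alpha\in[1/2,1)$, and a second explicit law at $\alpha=1$. Appendix E lists what remains open.

# Appendices

Throughout, $\Lambda\ge2$, so $H\ge2$ and $1<a_*<H$. Note that $Ha_*=4\Lambda/\pi$ and $s=2\gamma\sqrt n/a_*$.

## A The extremal problem

### A.1 A harmonic majorant

For real $\omega$, let
$$W(\omega)=e^{(H^2-\omega^2)_+/2}=\max\{1,\zeta^{-1}e^{-\omega^2/2}\}.$$
For $a>0$ and complex $\omega$, use the principal square root to define
$$U_a(\omega)=\int_0^a\operatorname{Re}\sqrt{b(t)^2-\omega^2}\,dt,\qquad L(a)=U_a(0)=\Lambda\Psi(a/a_*).$$
The function $L$ is nondecreasing, $H$-Lipschitz, and constant beyond $a_*$. We use three facts.

**(U1)** For real $\omega$, $U_a(\omega)\le\log W(\omega)$, with equality if $|\omega|\ge b(a)$. Indeed, (4.2) is the area of a quarter ellipse, and its integrand vanishes for $t\ge a$ when $|\omega|\ge b(a)$.

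**(U2)** $U_a$ is continuous on $\mathbb C$ and harmonic off $\{\omega\in\mathbb R:|\omega|\ge b(a)\}$. Off that set, $b(t)^2-\omega^2\notin(-\infty,0]$ for all $t\le a$.

**(U3)** $U_a(\omega)\ge a|\operatorname{Im}\omega|$, and $U_a(i\sigma)\le L(a)+a|\sigma|$ for real $\sigma$. The first bound holds because $(\operatorname{Re}\sqrt z)^2=(|z|+\operatorname{Re}z)/2$ does not decrease when a positive number is added to $z$. The second follows from $\sqrt{b^2+\sigma^2}\le b+|\sigma|$.

We also have $U_{a_*}(i\sigma H)=\Lambda V(\sigma)$, where
$$V(\sigma)=\frac4\pi\int_0^1\sqrt{1+\sigma^2-v^2}\,dv=\frac2\pi\Big[(1+\sigma^2)\arctan\frac1{|\sigma|}+|\sigma|\Big].$$
This function is even and differentiable. It satisfies $V(\sigma)\ge\max\{1,4|\sigma|/\pi\}$ and $V(\sigma)=1+\sigma^2+O(|\sigma|^3)$ near zero. By definition,
$$\Theta(s)=\inf_{\sigma>0}\big\{V(\sigma)-\tfrac4\pi(1-2s)\sigma\big\}.\tag{A.1}$$
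These facts give the last sentence of Thm. 3.3.

### A.2 The kernel

**Lemma A.1.** *For real $\omega$, $|K(\omega)|\le A_JW(\omega)$. If $|\omega|\ge2H$, then $|K(\omega)|\le2A_J/|\omega|$.*

*Proof.* Let $\operatorname{sh}(z)=\sinh(\sqrt z)/\sqrt z$, an entire function. The Fourier transform of the Kaiser window is [2]
$$\int_{-1}^1I_0\big(b\sqrt{1-x^2}\big)e^{i\omega x}dx=2\operatorname{sh}(b^2-\omega^2).$$
Hence, for all complex $\omega$,
$$K(\omega)=\prod_{j=1}^J\frac{\operatorname{sh}(b(j)^2-\omega^2)}{\operatorname{sh}(b(j)^2)}.\tag{A.2}$$
For $x\ge0$ we have $|\operatorname{sh}(-x^2)|\le1$ and
$$e^x/(1+2x)\le\operatorname{sh}(x^2)\le e^x.\tag{A.3}$$
Since $b$ is nonincreasing, the product of the numerators has modulus at most $e^{U_J(\omega)}\le W(\omega)$. Also $\sum_{j=1}^Jb(j)\ge L(J)-H$, so the product of the denominators is at least $e^{L(J)-H}(1+2H)^{-J}\ge1/A_J$.

If $|\omega|\ge2H$, every numerator has modulus at most $1$. The first has modulus at most $(\omega^2-H^2)^{-1/2}\le2/|\omega|$. ∎

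### A.3 The converse

**Lemma A.2.** *Let $\nu$ be a finite signed measure whose transform $\hat\nu(\omega)=\int e^{-i\omega x}d\nu$ satisfies $|\hat\nu|\le AW$ on $\mathbb R$.*

*(a) If $\nu$ is supported on $[-a,a]$, then $|\int e^{\sigma x}d\nu|\le Ae^{L(a)+a|\sigma|}$ for all real $\sigma$.*

*(b) If $\nu$ is supported on $[0,\infty)$, then $|\int e^{-\sigma Hx}d\nu|\le Ae^{\Lambda(V(\sigma)-4\sigma/\pi)}$ for all $\sigma>0$.*

*Proof.* We use the following case of the extended maximum principle [19, §3.6]. Let $v$ be subharmonic and bounded above on a plane domain whose boundary contains a segment. If $\limsup v\le c$ at every finite boundary point, then $v\le c$ throughout.

(a) We have $|\hat\nu(\omega)|\le\|\nu\|e^{a|\operatorname{Im}\omega|}$. By (U2) and (U3), $\log|\hat\nu|-U_a$ is subharmonic and bounded above off the set in (U2). By (U1), it is at most $\log A$ on that set. The principle, applied to each component of the complement, gives $|\hat\nu|\le Ae^{U_a}$ on $\mathbb C$. Evaluate at $i\sigma$ and use (U3).

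(b) Here $\hat\nu$ is bounded and continuous on the closed lower half-plane, and holomorphic inside it. Apply the principle to $\log|\hat\nu(\omega)|-U_{a_*}(\omega)+a_*|\operatorname{Im}\omega|$, and evaluate at $-i\sigma H$. ∎

## B Upper bounds

### B.1 Proof of Theorem 4.1

Write $R=\mathcal R^e(f)$ and $\Gamma=J/(2\sqrt\lambda)$. Since $\lambda\ge n/2\ge8\Lambda$, we have $|Z|/(2\sqrt\lambda)\le\Gamma<1/4$.

For $t\in[-1/4,5/4]$, the variable $t-R-Z/(2\sqrt\lambda)$ lies in $(-\pi,\pi)$ and is almost surely nonzero. The Fourier series of the square wave converges boundedly, so
$$\widetilde F_f(t)=\frac12+\frac2\pi\sum_{k\ge1\text{ odd}}\frac{K(\omega_k)}k\operatorname{Im}\big[e^{ik(t-1/2)}\,\mathbb Ee^{-ik(R-1/2)}\big].$$
By Lemma A.1, the terms with $k>\Omega$ contribute at most
$$A_J\Big(\sum_{\Omega<k<2\Omega}\frac1k+\sum_{k\ge2\Omega}\frac{4\sqrt\lambda}{k^2}\Big)\le CA_J.$$
For $k\le\Omega$, the same lemma gives
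$$|K(\omega_k)|e^{\omega_k^2/2}\le A_J/\zeta.\tag{B.1}$$
It remains to compare $\bar u_k(f)$ with $\mathbb Ee^{-ik(R-1/2)}$. There are three sources of error.

*Corruption.* Each factor in $u_k$ has modulus $\chi=(1+k^2/(4\lambda^2))^{1/2}$. Therefore
$$|u_k|\le\mathbb E\chi^N=e^{\lambda(\chi-1)}\le e^{\omega_k^2/2}.$$
So the adversary changes $\bar u_k(f)$ by at most $2\zeta e^{\omega_k^2/2}$.

*Truncation.* On a clean domain with risk $p$,
$$\mathbb Eu_k=\mathbb E\big[(1-ik(p-\tfrac12)/\lambda)^N\,\mathbf 1\{N\le n\}\big].$$
Without the indicator, this equals $e^{-ik(p-1/2)}$. The Poisson tail bound gives $\Pr\{N>n\}\le e^{-(n-\lambda)^2/(2n)}=\zeta^2$. By Cauchy–Schwarz, the difference is at most $\zeta(\mathbb E\chi^{2N})^{1/2}=\zeta e^{\omega_k^2/2}$.

*Sampling.* By Sauer's lemma, $\mathcal F$ has at most $(emn/d)^d$ loss patterns on the clean data. Symmetrize over the $m$ independent datasets, and apply Massart's finite-class lemma to the real and imaginary parts. For the clean averages this gives
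$$\mathbb E\sup_f|\bar u_k(f)-\mathbb E\bar u_k(f)|\le Ce^{\omega_k^2/2}\sqrt{\frac{d\log(emn/d)}m}\le C\zeta e^{\omega_k^2/2}\sqrt{\Lambda+\log n}.$$
The last step uses $m/d\ge\zeta^{-2}$ and the fact that $\log(enx)/x$ decreases for $x\ge1$.

Summing over $k$ with (B.1),
$$\mathbb E\sup_{f,t}|\widehat F_f(t)-\widetilde F_f(t)|\le CA_J(1+\log\Omega)\sqrt{\Lambda+\log n}\le CA_J(\Lambda+\log n)^{3/2}.$$
Markov's inequality completes the proof. ∎

### B.2 From estimation to learning

Work on the event of Thm. 4.1, and put $r_*=\inf_fq_\alpha(f)$. For each $f$ we have $\widetilde F_f(q_\alpha(f)+\Gamma)\ge\alpha$, so $\hat t(f)\le q_\alpha(f)+\Gamma$. Hence $\hat t(\hat f)\le r_*+\Gamma$, and
$$\widetilde F_{\hat f}(r_*+\Gamma)\ge\alpha-2\delta_J.\tag{B.2}$$

**Upper bound in Theorem 3.2.** If $n<16\Lambda$, then $\Lambda\Psi(s)=L(2\gamma\sqrt n)\le C\gamma\Lambda$, and $\varepsilon_\alpha^*\le1$ suffices. If $n>\lceil\Lambda/\gamma^2\rceil$, discard the extra samples, which leaves $\Psi(s)=1$. So assume $16\Lambda\le n\le\lceil\Lambda/\gamma^2\rceil$.

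Take $J=\lfloor\min(2\gamma\sqrt\lambda,a_*)\rfloor$. Since $\sqrt n-\sqrt\lambda\le2\sqrt\Lambda$,
$$L(J)\ge\Lambda\Psi(s)-H(1+4\gamma\sqrt\Lambda).$$
If $J=0$, this shows that $\varepsilon_\alpha^*\le1$ again suffices. Otherwise $\Gamma\le\gamma$, and (B.2) gives $F_{\hat f}(r_*+2\gamma)\ge\alpha-2\delta_J$. Thus $\varepsilon_\alpha^*\le2\delta_J$. Finally,
$$\log(2\delta_J)\le-L(J)+C\big(\sqrt\Lambda\log\Lambda+\log\log(1/\gamma)\big).\qquad∎$$

**Upper bound in Theorem 3.3.** Under (R), $n/\Lambda\to\infty$ and $\lambda\sim n$. Take $J=\lfloor a_*\rfloor$, so that $\delta_J=\zeta^{1-o(1)}$. By (B.2) with $\alpha=1$, and the independence of $Z$,
$$\Pr_e\{\mathcal R^e(\hat f)>r_*+2\gamma\}\cdot\Pr\{Z>J-4\gamma\sqrt\lambda\}\le2\delta_J.\tag{B.3}$$
Use (A.2) and (A.3), and compare the monotone sums with integrals. For fixed real $\sigma$, this gives
$$\log\mathbb Ee^{\sigma HZ}=\Lambda(V(\sigma)-1)+O_\sigma(H\log H).$$

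The Gärtner–Ellis theorem [20, Thm. 2.3.6] states the following. If $\Lambda^{-1}\log\mathbb Ee^{\Lambda\tau Y}$ converges to a finite differentiable function of $\tau\in\mathbb R$, then $Y$ satisfies a large deviation principle at speed $\Lambda$. Its rate is the Legendre transform of that function.

For $Y=Z/a_*$, the rate is $I(z)=\sup_\sigma\{4\sigma z/\pi-V(\sigma)+1\}$. It is convex and finite on $(-1,1)$, hence continuous there, and $I(0)=0$. Now $(J-4\gamma\sqrt\lambda)/a_*\to1-2s$, and (A.1) gives $I((1-2s)_+)=1-\Theta(s)$. So the second factor in (B.3) is at least $\zeta^{1-\Theta(s)+o(1)}$. The first is therefore at most $\zeta^{\Theta(s)-o(1)}$. ∎

## C Lower bounds

### C.1 Reduction to two risk distributions

**Lemma C.1.** *Let $d\ge2$. Suppose laws $P,P'$ on $[0,1]$ and numbers $r\ge0$, $\varepsilon_0>0$ satisfy $\|BP-BP'\|_1\le\zeta/10$ and*
$$P([0,r])\ge\alpha,\qquad P'([0,r+2\gamma])\le\alpha-\varepsilon_0,\qquad P([1-r-2\gamma,1])\le\alpha-\varepsilon_0.$$
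*Then $\varepsilon_\alpha^*\ge\varepsilon_0$ for every $m$.*

*Proof.* Let $\mathcal F$ shatter $\{x_0,x_1\}$. Define a domain $e(p,p')$ as follows. Draw independent bits $\xi\sim\mathrm{Bernoulli}(p)$ and $\xi'\sim\mathrm{Bernoulli}(p')$. Set $Y=\xi$. Set $X=x_0$ if $\xi=\xi'$, and $X=x_1$ otherwise. The labelings $(0,0),(0,1),(1,1),(1,0)$ of $(x_0,x_1)$ then have risks $p,p',1-p,1-p'$.

Let $\mathbb Q_1$ draw $(p,p')$ from $P\times P'$, and let $\mathbb Q_2$ draw it from $P'\times P$. In both cases $\inf_fq_\alpha(f)\le r$. For $\varepsilon<\varepsilon_0$, condition (3.1) forces $\hat f(x_1)=0$ under $\mathbb Q_1$ and $\hat f(x_1)=1$ under $\mathbb Q_2$.

A dataset is equivalent to two bit strings, whose sums are sufficient statistics. So its two possible laws have total variation distance at most $\|BP-BP'\|_1\le\zeta/10$. Couple the datasets optimally, independently for each domain. By Markov's inequality, with probability at least $9/10$, at most $\zeta m$ of them differ.

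On that event, let the adversary under $\mathbb Q_1$ substitute the coupled $\mathbb Q_2$ data. A learner that succeeds on clean $\mathbb Q_2$ data then outputs $\hat f(x_1)=1$ with probability at least $2/3-1/10>1/3$. It therefore fails under $\mathbb Q_1$. ∎

### C.2 Duality

For $\phi:\{0,\dots,n\}\to\mathbb R$, let $g_\phi(p)=\mathbb E\phi(\mathrm{Bin}(n,p))$. Fix compact sets $S\subseteq E\subseteq[0,1]$ with $0\in S$. For continuous $h$ on $E$, let $D(h)$ be the infimum of those $\varepsilon>0$ for which some $\phi$ satisfies
$$\|\phi\|_\infty\le\varepsilon/\zeta,\qquad g_\phi\ge h-\varepsilon\text{ on }E,\qquad g_\phi\le h+\varepsilon\text{ on }S.\tag{C.1}$$

**Lemma C.2.** *If $h(0)=0$, there is a signed measure $\rho$ on $E$, nonnegative on $E\setminus S$, such that*
$$\rho(E)=0,\qquad\|\rho\|\le2,\qquad\|B\rho\|_1\le2\zeta,\qquad\int h\,d\rho=D(h).$$

*Proof.* The functional $D$ is sublinear. By Hahn–Banach, there is a linear functional $\rho_0\le D$ with $\rho_0(h)=D(h)$.

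Since $D(v)\le\|v\|_\infty$, the functional $\rho_0$ is a signed measure of norm at most $1$. Since $D(g_\phi)\le\zeta\|\phi\|_\infty$, we have $\|B\rho_0\|_1\le\zeta$, and in particular $|\rho_0(E)|\le\zeta$. If $v\ge0$ vanishes on $S$, then $D(-v)=0$. So $\rho_0$ is nonnegative off $S$.

Take $\rho=\rho_0-\rho_0(E)\delta_0$, where $\delta_0$ is the unit mass at $0$. ∎

The negative part $\rho^-$ thus has mass at most $1$ and is supported on $S$.

### C.3 A Fourier estimate

For $n\ge16\Lambda$, put
$$\eta=\max\{4\Lambda/n,\,1/\Lambda\},\qquad c=\sqrt{1+\eta},\qquad w(x)=e^{-\eta x^2/2},$$
$$T(x)=g_\phi\Big(\frac{1+\sin(x/\sqrt n)}2\Big).$$

**Lemma C.3.** *Suppose $\|\phi\|_\infty\le\varepsilon/\zeta$. Let $G$ be measurable, with $|G-T|\le\varepsilon$ on $[-\sqrt n,\sqrt n]$ and $|G-T|\le3\varepsilon/\zeta$ on $\mathbb R$. Then, for $j\in\{0,1\}$ and real $\omega$,*
$$\Big|\int(\eta x)^jw(x)G(x)e^{-i\omega x}dx\Big|\le C\sqrt\Lambda\,\varepsilon\,(1+|\omega|)^jW(\omega/c).$$

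*Proof.* For $|x|>\sqrt n$ we have $w(x)\le\zeta e^{-\eta x^2/4}$. So $G-T$ contributes at most
$$3\varepsilon\int(\eta|x|)^je^{-\eta x^2/4}dx\le C\sqrt\Lambda\,\varepsilon.$$

For complex $p$, we have $|g_\phi(p)|\le\|\phi\|_\infty(|p|+|1-p|)^n$. Also $|1\pm\sin z|=\cosh(\operatorname{Im}z)\pm\sin(\operatorname{Re}z)$. Hence $T$ is entire, with
$$|T(x+iy)|\le(\varepsilon/\zeta)\cosh^n(y/\sqrt n)\le(\varepsilon/\zeta)e^{y^2/2}.$$
In the integral containing $T$, shift the contour to $y=-\omega/c^2$. The Gaussian decay of $w$ justifies the shift. The integral is then at most
$$\frac\varepsilon\zeta e^{-\omega^2/(2c^2)}\int(\eta|x|+|\omega|)^jw(x)\,dx,$$
which satisfies the claimed bound. ∎

### C.4 Lower bound in Theorem 3.2

If $n<16\Lambda$, replace $n$ by $\lceil16\Lambda\rceil$. This cannot increase $\varepsilon_\alpha^*$, and it changes $\Lambda\Psi(s)$ by $O(\gamma\Lambda)$. So assume $n\ge16\Lambda$.

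**The two laws.** Fix $\gamma'\in(\gamma,1/4)$. Let $E_-=[0,\frac12-\gamma']$, $E_+=[\frac12+\gamma',1]$ and $S=E=E_-\cup E_+$. Let $h=\mathbf 1_{E_+}$ and $D=D(h)\le1$. Take $\rho$ from Lemma C.2, and put $\theta=(1-\alpha)/20$.

Add masses at $0$ and $1$ to $\theta\rho^-$ to obtain a probability law $P$ with $P(E_-)=\alpha+\theta D/2$. Both added masses are nonnegative by the choice of $\theta$. Then $P'=P+\theta\rho$ is a probability law, and
$$P'(E_-)=\alpha-\theta D/2,\qquad P(E_+)=1-\alpha-\theta D/2\le\alpha-\theta D/2.$$
Lemma C.1, with $r=\frac12-\gamma'$, gives
$$\varepsilon_\alpha^*\ge(1-\alpha)D/40.\tag{C.2}$$

**Bounding $D$.** Let $(\varepsilon,\phi)$ satisfy (C.1). From $1-\varepsilon\le g_\phi(1)\le\varepsilon/\zeta$ we get $\varepsilon\ge\zeta/2$. This settles the case $s\ge1$, so assume $s<1$.

Put $a=\sqrt n\arcsin(2\gamma')$. Define $G$ to be $0$ on $(-\infty,-a]$, $T$ on $(-a,a)$, and $1$ on $[a,\infty)$. It satisfies the hypotheses of Lemma C.3, because $1+\varepsilon/\zeta\le3\varepsilon/\zeta$. Its distributional derivative $dG$ is a finite signed measure on $[-a,a]$ of total mass $1$.

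Let $\mu=w\,dG$. Integration by parts and Lemma C.3 give
$$|\hat\mu(\omega)|=\Big|\int(\eta x+i\omega)wGe^{-i\omega x}dx\Big|\le C\sqrt\Lambda\,\varepsilon(1+|\omega|)W(\omega/c).$$
Convolve $\mu$ with the uniform law on $[-1,1]$, and push the result forward by $x\mapsto cx$. The resulting measure $\nu$ is supported on $[-c(a+1),c(a+1)]$. Its transform is $\hat\mu(c\omega)\sin(c\omega)/(c\omega)$, so $|\hat\nu|\le C\sqrt\Lambda\,\varepsilon W$.

Apply Lemma A.2(a), and use $\sinh(\tau)/\tau\ge1$. For all real $\tau$,
$$\Big|\int e^{\tau x}d\mu\Big|\le C\sqrt\Lambda\,\varepsilon\exp\big(L(c(a+1))+(a+1)|\tau|\big).$$
Now average over $\tau\sim\mathcal N(0,\eta)$. Since $\mathbb Ee^{\tau x}=1/w(x)$,
$$1=\int dG\le C\sqrt\Lambda\,\varepsilon\exp\big(L(c(a+1))+\eta(a+1)^2/2\big).\tag{C.3}$$

Choose $\gamma'$ so close to $\gamma$ that $a\le2\gamma\sqrt n(1+C\gamma^2)$. Then $a\le C\sqrt\Lambda$, because $s<1$. The definition of $\eta$ gives
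$$\eta(a+1)\le C(\gamma\sqrt\Lambda+1),\qquad\eta(a+1)^2\le C(\gamma^2\Lambda+1).$$
Since $L$ is $H$-Lipschitz, the exponent in (C.3) is at most $\Lambda\Psi(s)+C(\gamma\Lambda+\sqrt\Lambda)$. Therefore
$$\log(1/D)\le\Lambda\Psi(s)+C(\gamma\Lambda+\sqrt\Lambda).\tag{C.4}$$
This also holds for $s\ge1$, and (C.2) completes the proof. ∎

### C.5 Lower bound in Theorem 3.3

Take $E=[0,1]$, $S=[0,\frac12]$ and $\gamma'=\gamma(1+\gamma)$. Let $h$ be $0$ up to $\frac12+2\gamma$, $1$ from $\frac12+2\gamma'$ on, and linear in between. Put $D=D(h)$, and take $\rho$ from Lemma C.2.

Complete $\rho^-/20$ to a probability law $P$ by a mass at $0$, and let $P'=P+\rho/20$. Then $P$ is supported on $S$ and has mass at least $19/20$ at $0$. Also $P'((\frac12+2\gamma,1])\ge D/20$. Lemma C.1 with $r=1/2$ gives $\varepsilon_1^*\ge D/20$.

Let $(\varepsilon,\phi)$ satisfy (C.1). Lemma C.3 applies to $G=T\mathbf 1_{(0,\infty)}$. Push $wG\,dx$ forward by $x\mapsto cx$, and apply Lemma A.2(b). For fixed $\sigma>0$, this gives
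$$\int_0^\infty wTe^{-c\sigma Hx}dx\le C\sqrt\Lambda\,\varepsilon\,e^{\Lambda(V(\sigma)-4\sigma/\pi)}.$$

Put $x_*=\sqrt n\arcsin(4\gamma')=(2s+o(1))a_*$. Eventually $x_*+1\le\sqrt n$, and then (C.1) implies $T\ge\mathbf 1_{[x_*,x_*+1]}-\varepsilon$ on $\mathbb R$. So the integral is at least
$$\exp\big(-c\sigma H(x_*+1)-\eta(x_*+1)^2/2\big)-C\sqrt\Lambda\,\varepsilon.$$
Since $\eta\to0$, the exponential equals $e^{-\Lambda(8s\sigma/\pi+o(1))}$. The subtracted term can be absorbed in the upper bound, because $V(\sigma)\ge4\sigma/\pi$. Hence
$$D\ge\exp\Big(-\Lambda\big[V(\sigma)-\tfrac4\pi(1-2s)\sigma+o(1)\big]\Big).$$
Optimizing over $\sigma$ with (A.1) completes the proof. ∎

## D Remaining proofs

**Proof of Corollary 4.2.** Use the laws $P,P'$ of §C.4 with $\alpha=1/2$. They satisfy $\|BP-BP'\|_1\le\zeta$ and
$$F_P(\tfrac12-\gamma)-F_{P'}(\tfrac12+\gamma)=D/40.$$
With (C.4), this gives the lower bound in (i).

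For (ii), couple the empirical risks under $P$ and $P'$ so that each pair differs with probability at most $\zeta$. The two expectations of $\widehat F(1/2)$ then differ by at most $M\zeta$. Hence $D/40\le2\beta+M\zeta$, and (C.4) applies.

For the upper bound in (i), it suffices to consider $t\in[-1/4,5/4]$. Take $J=\lfloor\min(2\gamma\sqrt\lambda,a_*)\rfloor$. By §B.1, under any risk law the clean expectation of (4.1) is within $CA_J(1+\log\Omega)$ of the smoothed distribution function. The loss vectors under $P$ and $P'$ have laws at $\ell_1$-distance $\|BP-BP'\|_1\le\zeta$. So, by (B.1), the two expectations also differ by at most $CA_J(1+\log\Omega)$. This quantity is $\zeta^{\Psi(s)-o(1)}$, and smoothing moves each risk by at most $\gamma$. ∎

**Proof of Proposition 6.1.** Put $\varepsilon_0=(1-\alpha)\kappa/2$. Use the domains $e(p,p')$ of Lemma C.1 and the two classifiers $f_0,f_1$ with risks $p,p'$. Draw these risks independently:

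- $p=\frac12-\gamma'$ with probability $\alpha$, and $p=1$ otherwise;
- $p'=0$ with probability $\alpha-\varepsilon_0$, and $p'=\frac12+\gamma'$ otherwise.

Then $q_\alpha(f_0)=\frac12-\gamma'$, while $q_{\alpha-\varepsilon}(f_1)=\frac12+\gamma'$ for $\varepsilon<\varepsilon_0$. So $f_1$ violates (3.1). However, the empirical risks satisfy
$$\Pr\{\widehat{\mathcal R}(f_0)\le\tfrac12\}=\alpha(1-\kappa)<\alpha,\qquad\Pr\{\widehat{\mathcal R}(f_1)<\tfrac12\}\ge\alpha-\varepsilon_0+(1-\alpha)\kappa>\alpha.$$
They lie on a fixed finite grid, and the bandwidths tend to zero. So, with probability tending to one, the smoothed distribution function at $1/2$ is below $\alpha$ for $f_0$ and above $\alpha$ for $f_1$. EQRM then returns $f_1$.

The stochastic ordering mentioned in §7 follows from the same display, together with $\alpha-\varepsilon_0\ge\alpha(1-\kappa)$. ∎

## E Limitations of this work

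We do not determine the unrestricted minimax exponent on clean data. There we prove an upper bound, and its optimality only in the sense of Cor. 4.2(ii). Estimators that give up robustness may do better.

For fixed $\gamma$, Thm. 3.2 locates the limiting exponent only to within $O(\gamma)$. We do not treat the transition in which $1-\alpha$ is a power of $\zeta$.

The lower bounds use risks near $1/2$, and their corrupted datasets need not be i.i.d. samples from any domain. Restricting either could improve the rates. Outputs are deterministic classifiers, although the learner may be randomized. Finally, we make no claim that the minimization over $\mathcal F$ is computationally efficient.
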